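\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\sym}{\mathrm{sym}}
\newcommand{\esym}{\varepsilon_{\mathrm{sym}}}
\newcommand{\rQ}{\rho_{\mathrm{Q}}}
\newcommand{\rR}{\rho_{\mathrm{R}}}
\newcommand{\rS}{\rho_{\mathrm{S}}}
\newcommand{\PQ}{P_{\mathrm{Q}}}
\newcommand{\PR}{P_{\mathrm{R}}}
\newcommand{\PS}{P_{\mathrm{S}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}

\title{The Critical Angle of Data Augmentation\\ for Learning Invariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
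Guarantees for data augmentation usually assume that the rotations are spread over the whole group. We ask whether the full symmetry is still learned when only rotations by angles up to $a$ are used. We study least squares of total degree $K$ for particles on $S^1$ or $S^2$, one pinned and the others uniformly distributed, and invariant targets whose coefficients decay at exponential rate $\alpha$. With quadrature, the symmetrisation error decays exponentially in $K$ if $\sinh\alpha>\cos(a/2)$ and grows exponentially if $\sinh\alpha<\cos(a/2)$. In particular, arbitrarily small rotations suffice when $\alpha>\log(1+\sqrt2)$. On $S^2$, random rotations from the same distribution have a strictly higher threshold in $\alpha$. Between the two thresholds, $O(K^2)$ quadrature rotations converge, while $T$ random rotations diverge for every $T$ between a fixed power of $K$ and an exponential in $K$. Fully random samples have a third threshold. All three thresholds and convergence rates are obtained in closed form.
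\end{abstract}

\section{Introduction}

Surrogate models for particle systems are expected to be invariant under rotations. If the architecture does not enforce this, the symmetry has to come from the data. Training configurations are often stored in a reference frame, and the missing orientations are then supplied by adding rotated copies.

When the copies are spread over the whole group, their effect is well understood. Averaging the loss over the group reduces variance \cite{CDL} and makes convex linear models invariant \cite{Lyle}. For projection estimators, a small Haar-random subset of the group retains the statistical benefit \cite{TWJ}. Our starting point is the work of Klinteb\"ack, Ortner and Silberman \cite{KOS} on polynomial least squares for particles on a sphere. They prove that a quadrature rule for the Haar measure gives an exactly invariant fit, and that $T$ Haar-random rotations give a symmetrisation error of order about $T^{-1/2}$. Their experiments also contain two observations that these theorems leave open. If the first particle is pinned, letting it move slightly does not make the fit succeed. And the smoother the target, the easier it is to symmetrise a model of high degree.

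These observations suggest a question about the size of the rotations rather than their number: \emph{how large must the rotations be for the fit to become invariant under the whole group?} Bounded ranges of angles are common in practice and can be learned from data \cite{Augerino}. For neural networks, the evidence on extending a symmetry to unseen orientations is mostly negative \cite{PD,Wang}. For polynomials, the closest theory we know of is that of extrapolating analytic functions by least squares; see Demanet and Townsend \cite{DT}. It gives a sufficient condition under which the required smoothness tends to infinity as the angle tends to zero.

We show that the true answer is different, and that it depends on how the rotations are chosen. With quadrature, a fixed amount of smoothness is enough for \emph{every} positive angle, and the targets of \cite{KOS} have it. In three dimensions random rotations lose this property. The gap between quadrature and sampling is then exponential in the degree, and it can separate convergence from divergence.

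In Section \ref{sec:extra} we describe the mechanism and list the three rates that occur. In Section \ref{sec:analysis} we prove that they are the rates of quadrature augmentation, random augmentation and fully random sampling (Theorems \ref{thm:Q}, \ref{thm:R} and \ref{thm:S}). In Section \ref{sec:examples} we treat arbitrary rotations in the plane and evaluate the thresholds for the targets of \cite{KOS}.

\section{Extrapolation along orbits}
\label{sec:extra}

This section is informal; precise statements follow in Section \ref{sec:analysis}. Fix a maximal angle $a\in(0,\pi)$ and a decay rate $\alpha>0$, and put
\[
\lambda=e^{-\alpha},\qquad c=\cot(a/4),\qquad s=\sin(a/2),\qquad s'=\sin\big(\min(a,\pi/2)\big).
\]
After augmentation the pinned particle explores a cap of radius $a$, and outside this cap the fit is an extrapolation. A polynomial of degree $K$ can be larger on the sphere than on the cap by a factor $c^{2K}$. The approximation error is about $\lambda^K$. The classical argument therefore bounds the error on the whole sphere by about $\rS^K$, where
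\begin{equation}
\rS=\lambda c^2 .
\end{equation}
This rate blows up as $a\to0$.

Invariance improves on this. A model of total degree $K$ that spends degree $j$ on the free particles has degree $m=K-j$ left for the pinned one. In an invariant function, the degree of one particle cannot exceed the combined degree of the others. So nothing has to be extrapolated unless $j>K/2$, and in that case the coefficient is already small. Balancing these effects over $j$ gives
\begin{equation}
\rQ=\lambda\,\frac{1+\lambda+\cos(a/2)}{1+\lambda-\lambda\cos(a/2)},
\end{equation}
which stays below $2\lambda+\lambda^2$ for all $a$.

On $S^2$ this balance also uses the orthogonality of different azimuthal orders on the cap. Quadrature preserves this orthogonality. Sampling violates it by $T^{-1/2}$, and the violation is extrapolated too. The resulting rate for particles on $S^d$ is
\begin{equation}
\rR=\rQ\quad(d=1),\qquad\qquad \rR=\lambda c\left(\frac{s'c^2+\lambda^2}{c^2+s'\lambda^2}\right)^{1/2}\quad(d=2).
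\end{equation}
Since $c^2-c^{-2}=4\cos(a/2)/s^2$, the conditions for convergence read
\begin{equation}\label{eq:thresholds}
\begin{aligned}
\rQ<1&\iff \sinh\alpha>\cos(a/2),\\
\rR<1&\iff \sinh2\alpha>2s'\cos(a/2)/s^2\qquad(d=2),\\
\rS<1&\iff \alpha>2\log\cot(a/4).
\end{aligned}
\end{equation}

\section{Analysis of Augmentation with Small Rotations}
\label{sec:analysis}

We begin with notation. Let $d\in\{1,2\}$ and $N\ge2$. Rotations $Q\in\mathrm{SO}(d+1)$ act elementwise on $R=(\br_1,\dots,\br_N)\in(S^d)^N$. The uniform probability measure on $S^d$ is $\sigma$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ norm for the uniform probability measure and the supremum norm, on all of $S^d$ or $(S^d)^N$. A measure as a subscript indicates an $L^2$ norm, and a set as a subscript a supremum norm.

Let $\cH_l$ be the spherical harmonics of degree $l$ on $S^d$, and let
\[
\cP_m=\bigoplus_{l\le m}\cH_l,\qquad \cH_\bl=\cH_{l_1}\otimes\dots\otimes\cH_{l_N},\qquad V_K=\bigoplus_{\|\bl\|_1\le K}\cH_\bl .
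\]
The orthogonal projections of $f$ onto $\cH_\bl$ and $V_K$ are $f_\bl$ and $f_K$. As in \cite{KOS}, $\sym$ is the orthogonal projection onto invariant functions and $\esym(P)=\|P-\sym(P)\|$.

Fix a pole $\be\in S^d$ and write $x=\br\cdot\be=\cos\theta$. Let $I=[\cos a,1]$ and let $\cC=\{\br: x\in I\}$ be the cap. A function or measure is \emph{zonal} if it is invariant under all orthogonal maps fixing $\be$. We identify it with a function or measure in the variable $x$. The average of $p$ over these maps is $p^\circ$. The zonal harmonic $Z_l$ is the Chebyshev polynomial for $d=1$ and the Legendre polynomial for $d=2$, so that $|Z_l|\le1$ on $[-1,1]$. For $d=2$ the usual harmonics $Y_l^k$ are normalised by $\|Y_l^k\|=1$.

\emph{We write $A\lesssim B$ if $A\le K^CB$ for all large $K$}, where $C$ depends only on $d$, $N$, the target and the law of the rotations. All degrees below are $O(K)$, and the bounds are uniform in them. For example, $\|P\|_\infty\lesssim\|P\|$ on $V_K$. We use two classical inequalities for a polynomial $q$ of degree $n$ \cite{BE}. Markov's inequality is $\|q'\|_{[-1,1]}\le n^2\|q\|_{[-1,1]}$. Bernstein's lemma is $|q(\frac{w+1/w}2)|\le|w|^n\|q\|_{[-1,1]}$ for $|w|\ge1$. Standard facts on orthogonal polynomials are in \cite{Szego}.

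\subsection{Polynomial Regression}

\begin{definition}\label{def:target}
A \emph{target of rate $\alpha$} is an invariant function $f=\sum_\bl f_\bl$ such that, for some $C$,
\begin{enumerate}
\item[(i)] $\|f_\bl\|\le C\lambda^{\|\bl\|_1}$ for all $\bl$;
\item[(ii)] $\|f_\bl\|\ge l^{-C}\lambda^{2l}$ if $l$ is large, two entries of $\bl$ equal $l$, and the others vanish.
\end{enumerate}
\end{definition}

Condition (ii) says that the pair interactions do not decay faster than (i) requires. It is used only for lower bounds. The random targets of \cite[Section 4]{KOS}, if their series are not truncated, almost surely have rate $2$ by the Borel--Cantelli lemma. For $d=2$, an explicit example is the softened Coulomb energy
\[
f(R)=\sum_{i<j}|\br_i-\lambda^2\br_j|^{-1}=\sum_{i<j}\sum_{l\ge0}\lambda^{2l}Z_l(\br_i\cdot\br_j).
\]

\begin{definition}\label{def:law}
A probability measure $\mu$ on the rotations by angles at most $a$ is \emph{admissible} if the law $\nu$ of $Q\be$ is zonal and there are $b_0,b_1>0$ with $\nu(J)\ge b_0|J|^{b_1}$ for every interval $J\subset I$.
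\end{definition}

The Haar measure conditioned on the angle being at most $a$ is admissible. For $d=1$ this is clear. For $d=2$, Euler angles show that the density of $\nu$ on $I$ is proportional to $\arccos\big(\cos\frac a2/\cos\frac\theta2\big)$, which is at least $\sqrt{(x-\cos a)/2}$.

From now on we fix a target $f$ of rate $\alpha$ and an admissible $\mu$. The data have the law $\delta_\be\otimes\sigma^{N-1}$, which for $N=3$ is the distribution $\delta UU$ of \cite{KOS}. To isolate the effect of the rotations we first integrate over the data exactly. Finite data sets appear in Remark \ref{rem:finite} and Theorem \ref{thm:S}. Given rotations $Q_t$ and positive weights $w_t$ with sum one, the augmented loss is
\begin{equation}\label{eq:loss}
\sum_{t=1}^Tw_t\int|P(Q_t\cdot R)-f(R)|^2\,d(\delta_\be\otimes\sigma^{N-1})(R)=\|P-f\|^2_{\nu'\otimes\sigma^{N-1}},\qquad \nu'=\sum_tw_t\delta_{Q_t\be}.
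\end{equation}
Let $\nu'$ be any probability measure on $S^d$ for which $\|\cdot\|_{\nu'}$ is a norm on $\cP_K$. We write $P[\nu']$ for the minimiser of the right-hand side over $V_K$, and $\Pi'_m$ for the $L^2(\nu')$ projection onto $\cP_m$. For $\nu'=\nu$ we write $\Pi_m$. Finally, let
\[
\Delta_K=\{(l,m):0\le m<l,\ l+m\le K\}.
\]

\begin{lemma}\label{lem:reduce}
Put $m(\bl)=K-l_2-\dots-l_N$ and let $\Pi'_m$ act on the first particle. Then
\begin{equation}\label{eq:decomp}
P[\nu']=f_K+\sum_{\bl:\,(l_1,m(\bl))\in\Delta_K}\Pi'_{m(\bl)}f_\bl .
\end{equation}
\begin{enumerate}
\item[(a)] Let $\rho\ge\lambda$, and let $A_m$ be linear maps with $\lambda^{2l}\|A_mY\|\le\eta\rho^{l+m}\|Y\|$ for $(l,m)\in\Delta_K$ and $Y\in\cH_l$. Then the sum in \eqref{eq:decomp}, with $A_m$ in place of $\Pi_m'$, has norm $\lesssim\eta\rho^K$.
\item[(b)] If $(l,m)\in\Delta_K$, $l+m=K$, $Y\in\cH_l$ and $\|Y\|\le1$, then $\esym(P[\nu'])\gtrsim\lambda^{2l}\|\Pi'_mY\|_\infty$.
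\end{enumerate}
The implied constants do not depend on $\nu'$.
\end{lemma}

\begin{proof}
Components with different $(l_2,\dots,l_N)$ are orthogonal for $\nu'\otimes\sigma^{N-1}$. Hence $P[\nu']$ is the sum of $\Pi'_{m(\bl)}f_\bl$ over all $\bl$ with $m(\bl)\ge0$. The terms with $l_1\le m(\bl)$ add up to $f_K$. If one entry of $\bl$ exceeds the sum of the others, then $\cH_\bl$ contains no nonzero invariant. This follows by adding frequencies for $d=1$ and from the Clebsch--Gordan rule for $d=2$. So only terms with $l_1\le K-m(\bl)$ occur, which gives \eqref{eq:decomp}.

For (a), note that $\|\bl\|_1=2l+(K-l-m)$ when $(l,m)=(l_1,m(\bl))$. Each of the polynomially many terms therefore has norm at most $C\eta\rho^{l+m}\lambda^{K-l-m}\le C\eta\rho^K$.

For (b), let $g=f_{(l,l,0,\dots,0)}$. The component of $P[\nu']$ with $(l_2,\dots,l_N)=(l,0,\dots,0)$ is $\Pi_m'g$. It has degree $m<l$ in $\br_1$, so it is orthogonal to all invariants, and $\esym(P[\nu'])\ge\|\Pi_m'g\|$. Write $g=\sum_k\gamma_kY_k(\br_1)\overline{Y_k(\br_2)}$ in the standard orthonormal basis of $\cH_l$. For $d=2$ all $\gamma_k$ are equal. For $d=1$ the two numbers $\|\Pi_m'Y_k\|$ are equal by conjugation. In both cases
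\[
\|\Pi_m'g\|^2=\frac{\|g\|^2}{\dim\cH_l}\sum_k\|\Pi'_mY_k\|^2 ,
\]
and Definition \ref{def:target}(ii) applies because $l>K/2$.
\end{proof}

\subsection{Approximation on a Cap}

For $s\in(0,1]$ let $I_s=[1-2s^2,1]$ and
\[
x_s(w)=1+\frac{s^2(w-1)^2}{2w}.
\]
This map sends the unit circle onto $I_s$, and larger circles onto ellipses whose foci are the endpoints of $I_s$. For $s=\sin(a/2)$ we have $I_s=I$. Since $c+1/c=2/s$, the interval $[-c^2,-1]$ is then sent onto $[-1,\cos a]$. We define the Chebyshev polynomials $\chi_j$ of $I$ by $\chi_j(x_s(w))=w^j+w^{-j}$. They satisfy $\|\chi_j\|_I=2$ and $\|\chi_j\|_\infty=|\chi_j(-1)|=c^{2j}+c^{-2j}$.

\begin{lemma}\label{lem:norms}
Let $p\in\cP_m$ with $m\le 2K$. Then $|p(\br)|\lesssim\|p\|_\nu$ wherever $x\ge\cos a-K^{-2}$, and $\|p\|_\infty\lesssim c^{2m}\|p\|_\nu$.
\end{lemma}

\begin{proof}
The function $q=(|p|^2)^\circ$ is a nonnegative polynomial in $x$ of degree at most $2m$, and $|p|^2\le(2m+2)q$. By Markov's inequality, $q\ge\frac12\|q\|_I$ on a subinterval of $I$ of length at least a constant times $K^{-2}$. Hence $\|q\|_I\lesssim\int q\,d\nu=\|p\|_\nu^2$. Bernstein's lemma gives $q(x_s(w))\le|w|^{2m}\|q\|_I$ for $w\in[-c^2,-1]$. Points within $K^{-2}$ of $\cos a$ correspond to $|w|=1+O(1/K)$.
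\end{proof}

The rates come from the next lemma. In it, $\lambda\in(0,1)$, $c>1$ and $s\in(0,1]$ are independent parameters, and
\[
\rho=\rho(\lambda,c,s)=\lambda c\,\frac{s+\lambda/c}{1+s\lambda/c}\in(\lambda^2,\lambda c].
\]
For a polynomial $p$ we write $p(x_s(w))=\sum_{j\in\mathbb Z}\hat p(j)w^j$. Thus $\hat p(-j)=\hat p(j)$ and $|\hat p(j)|\le\|p\|_{I_s}$.

\begin{lemma}\label{lem:rate}
\begin{enumerate}
\item[(a)] Let $p$ have degree at most $l$, with $|p|\le1$ on $[-1,1]$. Then $|p(x_s(w))|\le(\rho/\lambda^2)^l$ on the circle $|w|=c^2/\rho$, and
\[
\lambda^{2l}c^{2j}|\hat p(j)|\le\rho^{l+j}\qquad(j\ge0).
\]
For each $m\ge0$ some $q$ of degree at most $m$ satisfies $\lambda^{2l}c^{2m}\|p-q\|_{I_s}\le C\rho^{l+m}$.
\item[(b)] Let $s<1$. For every large $K$ there are $l,j\ge1$ with $l+j=K$, $l-j\ge K/C$ and
\[
\lambda^{2l}c^{2j}|\hat Z_l(j)|\gtrsim\rho^K .
\]
\end{enumerate}
\end{lemma}

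\begin{proof}
(a) Put $\tau=c^2/\rho>1$ and $u=\rho/\lambda^2>1$. The definition of $\rho$ is equivalent to $s(\tau^{1/2}-\tau^{-1/2})=u^{1/2}-u^{-1/2}$, that is, to $2x_s(\tau)=u+1/u$. If $z=x_s(w)$ with $|w|=\tau$, then
\[
|z-1|+|z+1|\le|z-1|+|z-(1-2s^2)|+2-2s^2=2x_s(\tau)=u+1/u .
\]
So $|p(z)|\le u^l$ by Bernstein's lemma. Cauchy's estimate gives $|\hat p(j)|\le u^l\tau^{-j}$, which is the second claim. Truncating the expansion to $|j|\le m$ gives the third.

(b) Let $D=1-2xz+z^2$. The Legendre and Chebyshev generating functions are
\[
\sum_{l\ge0}Z_l(x)z^l=D^{-1/2}\quad(d=2),\qquad 1+2\sum_{l\ge1}Z_l(x)z^l=\frac{1-z^2}{D}\quad(d=1).
\]
Substitute $z=\lambda^2v$ and $x=x_s(c^2v)$ with $|v|=c^{-2}$. The left-hand sides become absolutely convergent power series in $v$. Up to the factor $2$, the coefficient of $v^K$ is
\[
\Sigma_K=\sum_{l+j=K,\ |j|\le l}\lambda^{2l}c^{2j}\hat Z_l(j).
\]
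On the right-hand sides, $D$ becomes a difference of squares:
\[
D=(1-\lambda^2v)^2-\frac{s^2\lambda^2}{c^2}(1-c^2v)^2=\Big(1-\frac{s^2\lambda^2}{c^2}\Big)(1-\rho v)(1+\rho'v),\qquad\rho'=\lambda c\,\frac{s-\lambda/c}{1-s\lambda/c}.
\]
As $s<1$, we have $|\rho'|<\rho<c^2$. Also $1-z^2\ne0$ at $v=1/\rho$. The unique dominant singularity is therefore an inverse square root or a simple pole at $1/\rho$, and Darboux's method gives $|\Sigma_K|\ge\rho^K/(C\sqrt K)$ for large $K$. The terms with $j\le0$ contribute $O(\lambda^{2K})$, which is negligible. So some term with $j\ge1$ is $\gtrsim\rho^K$.

Finally, $\tilde\rho=\rho(\lambda/2,c,s)$ is smaller than $\rho/2$. By (a) with $\lambda/2$ in place of $\lambda$, this term is at most $4^l\tilde\rho^K=2^{l-j}(2\tilde\rho)^K$. This forces $l-j\ge K/C$.
\end{proof}

We return to the values of $\lambda,c,s,s'$ in Section \ref{sec:extra}. Since $sc=1+\cos(a/2)$ and $s/c=1-\cos(a/2)$,
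\[
\rQ=\rho(\lambda,c,s),\qquad\text{and}\qquad \rR^2=\rho(\lambda^2,c^2,s')\quad\text{for }d=2.
\]

\begin{remark}\label{rem:order}
We have $\lambda<\rQ\le\rR\le\lambda c<\rS$, and $\rQ<\rR$ for $d=2$. To see the last inequality, put $\beta(s,v)=(s+v)/(1+sv)$ and $v=\lambda/c$. The inequality $\beta(s,v)^2\le\beta(s,v^2)$ is equivalent to $(1+sv)^2\le(1+s)(1+sv^2)$, which is Cauchy--Schwarz. Moreover $\beta(s,v^2)<\beta(s',v^2)$ because $s<s'$.
\end{remark}

\begin{lemma}\label{lem:residual}
Let $E_{l,m}=\max\{\|Y-\Pi_mY\|_\nu:Y\in\cH_l,\ \|Y\|=1\}$. Then
\[
\lambda^{2l}c^{2m}E_{l,m}\lesssim\rR^{l+m}\qquad(0\le m<l\le K).
\]
For every large $K$, the reverse bound $\gtrsim$ holds for some $(l,m)\in\Delta_K$ with $l+m=K$.
\end{lemma}

\begin{proof}
The upper bound is trivial for $m=0$, because $\rR>\lambda^2$.

Let $d=1$. Then $\cH_l$ is spanned by $Z_l(x)$ and $\sin\theta\,Z_l'(x)/l$. The upper bound follows from Lemma \ref{lem:rate}(a), applied to $Z_l$ with degree $m$ and to $Z_l'/l^2$ with degree $m-1$. For the reverse bound, apply Lemma \ref{lem:rate}(b) with $K+1$ in place of $K$ and put $m=j-1$. Since $\Pi_mZ_l$ is zonal of degree at most $m$, Lemma \ref{lem:norms} gives $|\hat Z_l(m+1)|\le\|Z_l-\Pi_mZ_l\|_I\lesssim E_{l,m}$.

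Let $d=2$, $\|Y\|=1$ and $r=Y-\Pi_mY$. For any polynomial $q$ of degree at most $m$, the addition theorem and the orthogonality of $r$ to $\cP_m$ give
\[
\|r\|_\nu^4=\Big|\int Y\bar r\,d\nu\Big|^2\le\sum_k\Big|\int Y_l^k\bar r\,d\nu\Big|^2=(2l+1)\iint(Z_l-q)(\br\cdot\br')\,\overline{r(\br)}\,r(\br')\,d\nu\,d\nu .
\]
For $\br,\br'\in\cC$ we have $\br\cdot\br'\in I_{s'}$. Hence $E_{l,m}^2\le(2l+1)\|Z_l-q\|_{I_{s'}}$. Lemma \ref{lem:rate}(a) with parameters $(\lambda^2,c^2,s')$ gives the upper bound.

For the reverse bound, note that $\Pi_mY_l^{m+1}=0$ because $\nu$ is zonal. Thus $E_{l,m}\gtrsim\|Y_l^{m+1}\|_{\cC}$. If $a\ge\pi/2$, then $\|Y_l^{m+1}\|_\cC=\|Y_l^{m+1}\|_\infty\ge1$ and $\rR=\lambda c$, so we may take $l=\lfloor K/2\rfloor+1$. If $a<\pi/2$, two points on the boundary of $\cC$ whose longitudes differ by $\varphi$ have inner product $x_{s'}(e^{i\varphi})$. By the addition theorem, $|Y_l^j|^2=(2l+1)\hat Z_l(j)$ on this boundary, where the coefficients refer to $I_{s'}$. Apply Lemma \ref{lem:rate}(b) with parameters $(\lambda^2,c^2,s')$ and with $K+1$ in place of $K$, and put $m=j-1$.
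\end{proof}

\subsection{Data Augmentation}

\subsubsection{Quadrature Data Augmentation}

We call $(w_t,Q_t)_{t\le T}$ a \emph{quadrature augmentation} if the weights are positive and $\sum_tw_tp(Q_t\be)=\int p\,d\nu$ for all $p\in\cP_{2K}$. To construct one, take the $K+1$ Gauss nodes of $\nu$ on $I$. Place two points ($d=1$) or $2K+1$ equispaced points ($d=2$) on each of the corresponding parallels, and let $Q_t$ be the shortest rotations taking $\be$ to these points. This uses $O(K^d)$ rotations, all by angles at most $a$. Every quadrature augmentation has $\Pi_m'=\Pi_m$ on $\cP_K$. By \eqref{eq:decomp} it therefore produces the same fit,
\[
\PQ=P[\nu].
\]

On $S^2$, multiplying the residual by the worst growth factor $c^{2m}$ only yields the rate $\rR$. To reach $\rQ$ we need a family of functions that $\Pi_m$ does not amplify at all. We obtain it from an elementary positivity property of connection coefficients, of the kind studied by Askey \cite{Askey}. Orthogonal polynomials for measures on $I$ are normalised here to be positive on $(-\infty,\cos a]$.

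\begin{lemma}\label{lem:positive}
Let $\omega$ be a finite positive measure on $I$ with infinite support, and let $z_2<z_1\le\cos a$. Every orthogonal polynomial for $(x-z_1)\omega$ is a nonnegative combination of the orthogonal polynomials for $(x-z_2)\omega$.
\end{lemma}

\begin{proof}
Let $p_i$ be orthonormal for $\omega$ and let $\cK_n(z,x)=\sum_{i\le n}p_i(z)p_i(x)$. For $z\le\cos a$, $\cK_n(z,\cdot)$ is the orthogonal polynomial of degree $n$ for $(x-z)\omega$. Put $\beta_i=p_i(z_1)/p_i(z_2)>0$. By the Christoffel--Darboux formula, $\beta_i-\beta_{i+1}$ is a positive multiple of $(z_1-z_2)\cK_i(z_1,z_2)>0$. Summation by parts gives
\[
\cK_n(z_1,\cdot)=\beta_n\cK_n(z_2,\cdot)+\sum_{i<n}(\beta_i-\beta_{i+1})\cK_i(z_2,\cdot).\qedhere
\]
\end{proof}

For $d=2$ and $k\ge0$ write $\Psi_kq=e^{\mathrm{i}k\varphi}\sin^k\theta\,q(\cos\theta)$, where $\varphi$ is the longitude. The elements of $\cP_m$ of azimuthal order $k$ are the $\Psi_kq$ with $\deg q\le m-k$. Since $\nu$ is zonal, $\Pi_m$ preserves the order.

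\begin{lemma}\label{lem:noamp}
Let $d=2$, $0\le k\le m<j\le K$ and $\psi=\Psi_k\chi_j^{(k)}$, where $\chi_j^{(k)}$ is the $k$-th derivative of $\chi_j$. Then $\|\Pi_m\psi\|_\infty\lesssim\|\psi\|_\infty$.
\end{lemma}

\begin{proof}
Where $x\ge\cos a-K^{-2}$, Lemma \ref{lem:norms} gives $|\Pi_m\psi|\lesssim\|\Pi_m\psi\|_\nu\le\|\psi\|_\infty$. It remains to treat $x\le\cos a-K^{-2}$.

Let $\nu_0$ be the zonal measure given by the arcsine law on $I$. Lemma \ref{lem:norms} also holds for $\nu_0$, so $\|p\|_\nu\lesssim\|p\|_{\nu_0}\lesssim\|p\|_\nu$ on $\cP_K$. Let $\pi_i$ be orthonormal for $\omega=(1-x)^k(1+x)^k\nu_0$. Then the functions $\Psi_k\pi_i$ are orthonormal in $L^2(\nu_0)$. The derivative $\chi_j^{(k)}$ is a Gegenbauer polynomial on $I$, orthogonal for $(1-x)^k(x-\cos a)^k\nu_0$. Applying Lemma \ref{lem:positive} $k$ times, with $z_1=\cos a$ and $z_2=-1$, we get
\[
\psi=\pm\sum_{i\le j-k}\gamma_i\Psi_k\pi_i,\qquad\gamma_i\ge0 .
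\]
Outside the cap there is no cancellation in this sum:
\begin{equation}\label{eq:nocancel}
\sum_i\gamma_i|\Psi_k\pi_i|=|\psi|\qquad\text{for }x\le\cos a .
\end{equation}

Let $\psi_1\in\cP_m$ be the part of the sum with $i\le m-k$. By \eqref{eq:nocancel}, $|\psi_1|\le|\psi|$ outside the cap. The remainder is $\Pi_m\psi-\psi_1=\Pi_m(\psi-\psi_1)=\Psi_kq$, with $\deg q\le m-k$. Choose $i>m-k$ with $\gamma_i$ maximal. By the equivalence of norms,
\[
\|q\|_\omega=\|\Pi_m(\psi-\psi_1)\|_{\nu_0}\lesssim\|\psi-\psi_1\|_{\nu_0}\lesssim\gamma_i .
\]
Let $-1\le z\le\cos a-K^{-2}$. The polynomial $(q(x)\pi_i(z)-q(z)\pi_i(x))/(x-z)$ has degree less than $i$, so it is orthogonal to $\pi_i$. This means that
\[
q(z)\int\frac{\pi_i^2}{x-z}\,d\omega=\pi_i(z)\int\frac{q\,\pi_i}{x-z}\,d\omega .
\]
Since $K^{-2}\le x-z\le2$ on $I$, we get $|q(z)|\le2K^2\|q\|_\omega\,\pi_i(z)\lesssim\gamma_i\pi_i(z)$. By \eqref{eq:nocancel}, $|\Psi_kq|\lesssim|\psi|$ on the parallel $x=z$.
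\end{proof}

\begin{theorem}\label{thm:Q}
For quadrature augmentation,
\[
\liminf_{K\to\infty}\esym(\PQ)^{1/K}\ge\rQ\qquad\text{and}\qquad\esym(\PQ)\le\|\PQ-f\|\lesssim\rR^K .
\]
If $d=1$ or $\rQ\le1$, then $\|\PQ-f\|\lesssim\rQ^K$ and hence
\[
\lim_{K\to\infty}\esym(\PQ)^{1/K}=\rQ .
\]
In particular, for both $d=1$ and $d=2$, the symmetrisation error decays exponentially if $\sinh\alpha>\cos(a/2)$ and grows exponentially if $\sinh\alpha<\cos(a/2)$.
\end{theorem}

\begin{proof}
We have $\esym(\PQ)\le\|\PQ-f\|$ because $f$ is invariant, and $\|f-f_K\|\lesssim\lambda^K$. By Lemma \ref{lem:reduce}(a), an upper bound with rate $\rho\ge\lambda$ follows from
\begin{equation}\label{eq:goal}
\lambda^{2l}\|\Pi_mY\|\lesssim\rho^{l+m}\qquad\text{for }(l,m)\in\Delta_K,\ Y\in\cH_l,\ \|Y\|=1 .
\end{equation}
Note that $\lambda^{2l}\le\rho^{l+m}$ on $\Delta_K$.

\emph{Upper bound with rate $\rR$.} For $1\le j\le l$, Lemmas \ref{lem:norms} and \ref{lem:residual} give
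\[
\lambda^{2l}\|(\Pi_j-\Pi_{j-1})Y\|\lesssim\lambda^{2l}c^{2j}E_{l,j-1}\lesssim\rR^{l+j}.
\]
If $\rR\ge1$, sum over $j\le m$ and use $\|\Pi_0Y\|\lesssim1$. If $\rR<1$, sum over $j>m$ and use $\Pi_lY=Y$. This proves \eqref{eq:goal} for $\rho=\rR$, which equals $\rQ$ when $d=1$.

\emph{Upper bound with rate $\rQ\le1$ for $d=2$.} It suffices to take $Y=Y_l^k$ with $0\le k\le m$. Indeed, negative orders follow by conjugation, and $\Pi_mY_l^k=0$ for $|k|>m$. Put $n_l=\sqrt{(l+k)!/(l-k)!}$, so that
\[
Y_l^k=\pm\sqrt{2l+1}\,n_l^{-1}\Psi_kZ_l^{(k)} .
\]
Since $n_l$ is nondecreasing in $l$, expanding in Legendre polynomials shows that $\|n_l^{-1}\Psi_kp^{(k)}\|\le\|p\|$ whenever $\deg p\le l$. Thus $\psi_j=n_l^{-1}\Psi_k\chi_j^{(k)}$ satisfies $\|\psi_j\|_\infty\lesssim c^{2j}$ for $j\le l$. Now expand $Z_l$ in the $\chi_j$. The terms with $j\le m$ are reproduced by $\Pi_m$, so
\[
Y-\Pi_mY=\pm\sqrt{2l+1}\sum_{j=m+1}^l\hat Z_l(j)\,(\psi_j-\Pi_m\psi_j).
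\]
Lemmas \ref{lem:noamp} and \ref{lem:rate}(a) give
\[
\lambda^{2l}\|Y-\Pi_mY\|\lesssim\sum_{j=m+1}^l\lambda^{2l}c^{2j}|\hat Z_l(j)|\le\sum_{j=m+1}^l\rQ^{l+j}\lesssim\rQ^{l+m},
\]
and \eqref{eq:goal} follows.

\emph{Lower bound.} Write $\rho=\rQ$ and $\tau=c^2/\rho$. For $(l,m)\in\Delta_K$ with $l+m=K$, put
\[
q=\Pi_mZ_l,\qquad g=Z_l-q,\qquad B=\rho^K\lambda^{-2l}c^{-2m}=(\rho/\lambda^2)^l\tau^{-m},
\]
and let $G(w)=w^{-m}g(x_s(w))$ and $H(w)=w^{-m}q(x_s(w))$. Lemmas \ref{lem:norms} and \ref{lem:rate}(a) give $\|g\|_I\lesssim B$. Hence $|\hat g(j)|\lesssim B$ for all $j$, while $|\hat g(j)|=|\hat Z_l(j)|\le B\tau^{m-j}$ for $j>m$. Summing these bounds gives the first of the estimates
\begin{equation}\label{eq:GH}
|G|\lesssim B\quad\text{for }1\le|w|\le\tau,\qquad\qquad|H|\lesssim B\quad\text{for }|w|\ge\tau .
\end{equation}
The second follows from the maximum principle, because $|G+H|\le B$ on $|w|=\tau$ and $H$ is holomorphic at infinity. We now choose $(l,m)$ so that one of these estimates is nearly attained.

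If $\rho\le1$, take $(l,j)$ from Lemma \ref{lem:rate}(b) with $l+j=K+1$, and put $m=j-1$. Then $|\hat g(m+1)|\gtrsim B$. Let $F=G$, let $\Omega$ be the annulus $1<|w|<\tau$, and let $\Gamma$ be the circle $|w|=\sqrt\tau$.

If $\rho>1$, let $J=\lceil\sqrt K\rceil$. Take $(l,j)$ from Lemma \ref{lem:rate}(b) with $l+j=K-J$, and put $m=j+J$. For large $K$ we have $m<l$. Since $|\hat Z_l(j)|\gtrsim B\tau^J$ and $|\hat g(j)|\lesssim B$, we also have $|\hat q(m-J)|\ge B$ for large $K$. Let $F=H$, let $\Omega$ be the annulus $\tau<|w|<2c^2$, and let $\Gamma$ be the circle $|w|=c^2$.

In both cases Cauchy's estimate gives $\|F\|_\Gamma\ge Be^{-O(\sqrt K)}$. For small fixed $\delta>0$, the segment $S=[-c^2+\delta,-c^2+2\delta]$ lies in $\Omega$. By the two-constants theorem \cite{Ransford}, there is $\vartheta\in(0,1)$, depending only on $\Omega$, $\Gamma$ and $S$, with $\|F\|_\Gamma\le\|F\|_S^\vartheta\|F\|_\Omega^{1-\vartheta}$. Together with \eqref{eq:GH} this gives $\|F\|_S\ge Be^{-O(\sqrt K)}$. Since $x_s(S)\subset[-1,1]$,
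\[
\max(\|g\|_\infty,\|q\|_\infty)\ge(c^2-2\delta)^mBe^{-O(\sqrt K)}\ge\lambda^{-2l}\rho^K(1-2\delta)^Ke^{-O(\sqrt K)} .
\]
As $2l>K$ and $\rho>\lambda$, the right-hand side tends to infinity for small $\delta$. But $\|g+q\|_\infty\le1$, so the same lower bound holds for $\|q\|_\infty$ alone. Apply Lemma \ref{lem:reduce}(b) and let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:finite}
Theorem \ref{thm:Q} is realised by a finite least squares system with polynomially many rows. Replace $\sigma$, for each free particle, by a positive quadrature rule of degree $K+M$ with $M\ge2K$. A rotated rule is still exact, so the fit of $f_M$ is unchanged, and it equals $\PQ$ by \eqref{eq:decomp}. By Lemma \ref{lem:norms}, the fit of $f-f_M$ has norm $\lesssim c^{2K}\|f-f_M\|_\infty$. This is $\lesssim\lambda^K$ when $M$ is a sufficiently large multiple of $K$.
\end{remark}

\subsubsection{Random Data Augmentation}

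Now let $Q_1,\dots,Q_T$ be independent with law $\mu$, let $w_t=1/T$, and let $\PR$ be the minimiser of \eqref{eq:loss}. We will show that the sampling error suffers the full amplification $c^{2m}$. The first step is that the extrapolated fit is this sensitive at \emph{every} point of the cap.

\begin{lemma}\label{lem:probe}
For $m\le K$ and $x_0\in I$ there are $z\in[-1,1]$ and a real zonal $h\in\cP_m$ with
\[
\int hp\,d\nu=p^\circ(z)\quad\text{for all }p\in\cP_m,\qquad\qquad\|h\|_\nu\lesssim c^{2m}\lesssim|h(x_0)| .
\]
\end{lemma}

\begin{proof}
Let $\cK_m$ be the reproducing kernel of the polynomials in $x$ of degree at most $m$ in $L^2(\nu)$. For every $z\in[-1,1]$, the function $h=\cK_m(z,\cdot)$ satisfies the identity, and $\|h\|_\nu\lesssim c^{2m}$ by Lemma \ref{lem:norms}. It remains to show that $q(x)=(x-x_0)\cK_m(x_0,x)$ satisfies $\|q\|_\infty\gtrsim c^{2m}$.

Since $q'(x_0)=\cK_m(x_0,x_0)\ge1$, Markov's inequality and Lemma \ref{lem:norms} give $\|q\|_\nu\gtrsim1$. By the reproducing property, $q$ is orthogonal to all polynomials of degree less than $m$. Let $L$ be the first-order Taylor polynomial of $q/\chi_m$ at $-1$. Then $(q-L\chi_m)/(1+x)^2$ is a polynomial of degree less than $m$, so
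\[
\int\frac{q^2}{(1+x)^2}\,d\nu=\int\frac{q\,L\,\chi_m}{(1+x)^2}\,d\nu .
\]
On $I$ we have $|\chi_m|\le2$ and $1+\cos a\le1+x\le2$. Hence $\|q\|_\nu\lesssim\|L\|_I$. Finally $\|L\|_I\lesssim c^{-2m}\|q\|_\infty$, by $|\chi_m(-1)|=\|\chi_m\|_\infty\ge c^{2m}$ and Markov's inequality on $[-1,1]$.
\end{proof}

Part (a) of the next lemma is a crude form of the standard stability estimate for sampled least squares \cite{CDLev}. Part (b) is the matching lower bound.

\begin{lemma}\label{lem:sample}
Let $\omega$ be a probability measure. Let $U\subset L^2(\omega)$ have a finite real orthonormal basis $\phi=(\phi_i)$ with $|\phi|^2\le M$ almost everywhere, where $M\ge1$. Let $g$ be bounded, let $\Pi g$ be its projection onto $U$, and put $r=g-\Pi g$. Let $\widehat\Pi g$ be the least squares fit from $T$ independent samples of $\omega$. Suppose that $0<\eta<1$ and $T\ge4M^5\eta^{-4}$.
\begin{enumerate}
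\item[(a)] With probability at least $1-2\eta$, the fit is unique and $\|\widehat\Pi g-\Pi g\|_\omega\le2\sqrt{M/(\eta T)}\,\|r\|_\omega$.
\item[(b)] Let $g$ and $h\in U$ be real, with $\varsigma:=\|hr\|_\omega\ge M^{-1}\|h\|_\omega\|r\|_{L^\infty(\omega)}>0$. Then with probability at least $1-5\eta$ we have $|\int h\,\widehat\Pi g\,d\omega|\ge\eta\varsigma/\sqrt T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the samples $\xi_t$. Let $W$ be the empirical Gram matrix and $v=T^{-1}\sum_t\phi(\xi_t)r(\xi_t)$. Then $\mathbb EW=\mathrm{Id}$ and $\mathbb Ev=0$, so $\mathbb E\|W-\mathrm{Id}\|_F^2\le M^2/T$ and $\mathbb E|v|^2\le M\|r\|_\omega^2/T$. With probability at least $1-2\eta$,
\[
\|W-\mathrm{Id}\|_F\le M/\sqrt{\eta T}\le\tfrac12\qquad\text{and}\qquad|v|\le\sqrt{M/(\eta T)}\,\|r\|_\omega .
\]
The coefficient vector of $\widehat\Pi g-\Pi g$ is $W^{-1}v$, which proves (a). On the same event,
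\[
\Big|\int h\,\widehat\Pi g\,d\omega-\int h\,\Pi g\,d\omega-\frac1T\sum_t(hr)(\xi_t)\Big|\le\|h\|_\omega\,|(W^{-1}-\mathrm{Id})v|\le\frac{2M^{5/2}\varsigma}{\eta T}\le\frac{\eta\varsigma}{\sqrt T}.
\]
The variables $(hr)(\xi_t)$ have mean zero and variance $\varsigma^2$, and are bounded by $M^{3/2}\varsigma$. By the Berry--Esseen theorem, their average lies in a given interval of length $4\eta\varsigma/\sqrt T$ with probability at most $4\eta/\sqrt{2\pi}+2M^{3/2}/\sqrt T\le3\eta$. Centring this interval at $-\int h\,\Pi g\,d\omega$ proves (b).
\end{proof}

\begin{theorem}\label{thm:R}
There is an exponent $\kappa$ such that, for any sequence $T=T(K)\ge K^\kappa$, almost surely for all large $K$ the fit $\PR$ is unique and
\[
\frac{\rR^K}{\sqrt T}\lesssim\esym(\PR)\lesssim\esym(\PQ)+\frac{\rR^K}{\sqrt T}.
\]
If also $T=e^{o(K)}$, then $\esym(\PR)^{1/K}\to\rR$ almost surely.
\end{theorem}

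\begin{proof}
The points $Q_t\be$ are independent with law $\nu$. We apply Lemma \ref{lem:sample} with $\omega=\nu$, $U=\cP_m$ and $\eta=K^{-5}$, and write $\widehat\Pi_m$ for the sampled fit. By Lemma \ref{lem:norms} we may take for $M$ any sufficiently large fixed power of $K$, and this determines $\kappa$. We use $O(K^3)$ events for each $K$. By the Borel--Cantelli lemma, almost surely they all hold for large $K$.

Apply part (a) to each element of an orthonormal basis of $\cH_l$, for each $(l,m)\in\Delta_K$. With Lemmas \ref{lem:norms} and \ref{lem:residual} this gives, for all unit vectors $Y\in\cH_l$,
\[
\lambda^{2l}\|(\widehat\Pi_m-\Pi_m)Y\|\lesssim\lambda^{2l}c^{2m}E_{l,m}T^{-1/2}\lesssim\rR^{l+m}T^{-1/2}.
\]
By Lemma \ref{lem:reduce}(a), $\|\PR-\PQ\|\lesssim\rR^KT^{-1/2}$. This proves the upper bound.

For the lower bound, take $(l,m)$ from the second part of Lemma \ref{lem:residual}. Choose a real unit vector $Y\in\cH_l$ whose residual $r=Y-\Pi_mY$ has $\|r\|_\nu=E_{l,m}$. Let $x=x_0$ be a parallel on which $|r|$ attains its maximum over $\cC$, and take $h$ from Lemma \ref{lem:probe}. Since $hr\in\cP_K$, Lemma \ref{lem:norms} gives
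\[
\|hr\|_\nu\gtrsim\|hr\|_\cC\gtrsim c^{2m}\|r\|_\cC\gtrsim\|h\|_\nu\|r\|_\cC .
\]
So part (b) applies, and
\[
\|\widehat\Pi_mY\|_\infty\ge\Big|\int h\,\widehat\Pi_mY\,d\nu\Big|\gtrsim c^{2m}E_{l,m}T^{-1/2}\gtrsim\lambda^{-2l}\rR^KT^{-1/2}.
\]
Lemma \ref{lem:reduce}(b) gives the lower bound. The limit follows because $\esym(\PQ)\lesssim\rR^K$ by Theorem \ref{thm:Q}.
\end{proof}

\begin{remark}
Let $d=2$. By Remark \ref{rem:order}, every $a\in(0,\pi)$ has an interval of rates $\alpha$ with $\rQ<1<\rR$. For these, $O(K^2)$ quadrature rotations converge exponentially. Random rotations from the same law diverge exponentially whenever $K^\kappa\le T\le\rho^{2K}$ with a fixed $\rho<\rR$.
\end{remark}

\subsubsection{Fully Random Samples}

Finally, draw $n$ independent configurations from $\delta_\be\otimes\sigma^{N-1}$ and give each its own independent rotation with law $\mu$. Let $\PS\in V_K$ be the least squares fit to these $n$ samples. They have the law $\omega=\nu\otimes\sigma^{N-1}$, a compactly supported analogue of the mollified distribution $\delta^*UU$ of \cite{KOS}. In this case the classical extrapolation bound is sharp, and the invariance of the target does not improve the rate.

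\begin{theorem}\label{thm:S}
Let $N\ge3$. There is an exponent $\kappa$ such that, for any sequence $n=n(K)\ge K^\kappa$, almost surely for all large $K$ the fit $\PS$ is unique and
\[
\frac{\rS^K}{\sqrt n}\lesssim\esym(\PS)\lesssim\esym(\PQ)+\frac{\rS^K}{\sqrt n}.
\]
If also $n=e^{o(K)}$, then $\esym(\PS)^{1/K}\to\rS$ almost surely.
\end{theorem}

\begin{proof}
Expanding in the free particles and using Lemma \ref{lem:norms}, we have $\|P\|_{L^\infty(\omega)}\lesssim\|P\|_\omega$ and $\|P\|\lesssim c^{2K}\|P\|_\omega$ on $V_K$. The projection of $f$ onto $V_K$ in $L^2(\omega)$ is $\PQ$. Since $\|\PQ-f_K\|_\omega\le\|f-f_K\|_\infty\lesssim\lambda^K$, the residual $r=f-\PQ$ satisfies $\|r\|_{L^\infty(\omega)}\lesssim\lambda^K$. We apply Lemma \ref{lem:sample} with $U=V_K$, $\eta=K^{-2}$ and $M$ a large power of $K$, followed by the Borel--Cantelli lemma. Part (a) gives $\|\PS-\PQ\|\lesssim\rS^Kn^{-1/2}$, and hence the upper bound.

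For the lower bound, let $l=\lfloor K/2\rfloor+1$ and $g=f_{(0,l,l,0,\dots,0)}$. This is an invariant function of the free particles. The integral of $f\bar g$ over the free particles is an invariant function of $\br_1$, so it is constant and equal to $\|g\|^2$. The same integral of $\PQ\bar g$ vanishes because $2l>K$. Therefore
\[
\|r(\br_1,\cdot)\|_{\sigma^{N-1}}\ge\|g\|\gtrsim\lambda^K\qquad\text{for every }\br_1 .
\]
Take $h$ from Lemma \ref{lem:probe} with $m=K$ and any $x_0$, and put $h_0(R)=h(\br_1)-1$. Then $\|h_0\|_\omega\gtrsim c^{2K}$ by Lemma \ref{lem:norms}, and $\|h_0r\|_\omega\gtrsim\lambda^K\|h_0\|_\omega$. So part (b) applies to the real or the imaginary part of $f$, and gives
\[
\Big|\int h_0\PS\,d\omega\Big|\gtrsim\rS^Kn^{-1/2}.
\]
For $P\in V_K$, let $p\in\cP_K$ be its average over the free particles. Then $\int h_0P\,d\omega=p^\circ(z)-\int p\,d\nu$. This is at most $2\|P\|_\infty$ in modulus. It vanishes for invariant $P$, because $p$ is then constant. Hence $|\int h_0\PS\,d\omega|\le2\|\PS-\sym(\PS)\|_\infty\lesssim\esym(\PS)$. The limit follows from Theorem \ref{thm:Q} and $\rR<\rS$.
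\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Results in Two Dimensions}

In the plane, quadrature and random rotations have the same rate. For smooth enough targets, the choice of rotations does not matter for convergence at all.

\begin{theorem}\label{thm:any}
Let $d=1$. Take any $T\ge2K+1$ distinct rotations and any positive weights, and let $P$ minimise \eqref{eq:loss}. Then
\[
\esym(P)\le\|P-f\|\lesssim(2\lambda+\lambda^2)^K,
\]
uniformly in the rotations and the weights. The base $2\lambda+\lambda^2$ cannot be lowered. It is less than one exactly when $\alpha>\log(1+\sqrt2)$.
\end{theorem}

\begin{proof}
By Cramer's rule and the Cauchy--Binet formula, a weighted least squares fit in $\cP_m$ is a convex combination of interpolants on subsets of $2m+1$ nodes; see \cite{BT}. Write $\zeta=e^{\mathrm i\theta}$ and let $(l,m)\in\Delta_K$. The error of interpolating $\zeta^l$ in $\cP_m$ at $\zeta_0,\dots,\zeta_{2m}$ is $\zeta^{-m}\prod_i(\zeta-\zeta_i)$ times the divided difference of $\zeta^{l+m}$ at $\zeta_0,\dots,\zeta_{2m},\zeta$. This divided difference is a sum of $\binom{l+m}{2m+1}$ monomials of modulus one. Hence
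\[
\lambda^{2l}\|\zeta^l-\Pi_m'\zeta^l\|_\infty\le\lambda\binom{l+m}{2m+1}(2\lambda)^{2m+1}(\lambda^2)^{l-m-1}\le(2\lambda+\lambda^2)^{l+m}.
\]
The same holds for $\zeta^{-l}$, and Lemma \ref{lem:reduce}(a) gives the bound. Sharpness follows from Theorem \ref{thm:Q}, since $\rQ\to2\lambda+\lambda^2$ as $a\to0$.
\end{proof}

\subsection{Results in Three Dimensions}

Theorem \ref{thm:any} has no analogue for $d=2$. Indeed, $\rR\to\infty$ as $a\to0$ for every $\alpha$, so by Theorem \ref{thm:R} no exponential bound holds uniformly in the rotations. Table \ref{tab:rates} evaluates the three rates at $\alpha=2$, the value used in \cite{KOS}. At $a=10^\circ$, each additional degree divides the quadrature error by about $3.5$. It multiplies the error of random augmentation by about $1.3$, and that of fully random samples by about $71$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
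 & $a=10^\circ$ & $a=30^\circ$ & $a=90^\circ$ & Critical angle\\
\hline
Quadrature, $\rQ$ & $0.288$ & $0.283$ & $0.240$ & $0^\circ$\\
\hline
Random rotations, $\rR$ & $1.29$ & $0.727$ & $0.327$ & $16.5^\circ$\\
\hline
Fully random samples, $\rS$ & $71.0$ & $7.81$ & $0.789$ & $80.8^\circ$\\
\hline
\end{tabular}
\caption{Asymptotic rates for $d=2$ and $\alpha=2$, evaluated from the formulas of Section \ref{sec:extra}. Each scheme converges above its critical angle. The best approximation has rate $e^{-2}\approx0.135$.}
\label{tab:rates}
\end{table}

The mollified distributions of \cite{KOS} have an angular width of about $6^\circ$, far below $80.8^\circ$, and the failure reported there is consistent with Theorem \ref{thm:S}. The comparison is only qualitative, because those experiments use regularisation, truncated targets and noise that is not confined to a cap.

\section{Conclusion}

We asked how large the rotations in a data augmentation must be for a polynomial least squares fit to become invariant under all rotations. The answer is given by the three thresholds in \eqref{eq:thresholds}. With quadrature, any positive angle is enough once $\alpha>\log(1+\sqrt2)$. Random rotations match quadrature in two dimensions but not in three. Fully random samples do no better than generic analytic extrapolation.

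These results concern exact labels and unregularised fits. Errors in the labels can be amplified by up to about $c^{2K}$, so small rotations are useful only for very accurate data. We have not determined the behaviour on the critical curves themselves. For quadrature on $S^2$ in the divergent regime, we have only placed the rate of growth between $\rQ$ and $\rR$. We have also not treated finitely many random configurations that share one set of rotations, or data in which a second particle is constrained.

\begin{thebibliography}{99}

\bibitem{CDL} S. Chen, E. Dobriban and J. H. Lee. A group-theoretic framework for data augmentation. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{Lyle} C. Lyle, M. van der Wilk, M. Kwiatkowska, Y. Gal and B. Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.

\bibitem{TWJ} B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

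\bibitem{KOS} H. Klinteb\"ack, C. Ortner and L. Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118, 2026.

\bibitem{Augerino} G. Benton, M. Finzi, P. Izmailov and A. G. Wilson. Learning invariances in neural networks. arXiv:2010.11882, 2020.

\bibitem{PD} A. Perin and S. Deny. On the ability of deep networks to learn symmetries from data: a neural kernel theory. arXiv:2412.11521, 2024.

\bibitem{Wang} H. Wang. Exact equivariance, kept through training, buys zero-shot generalisation across the symmetry group. arXiv:2606.03003, 2026.

\bibitem{DT} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 2019. arXiv:1605.09601.

\bibitem{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

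\bibitem{Askey} R. Askey. Orthogonal expansions with positive coefficients. \emph{Proc. Amer. Math. Soc.} 16, 1965.

\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{CDLev} A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.

\bibitem{BT} A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 1990.

\end{thebibliography}

\end{document}
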